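# ACT Past Human: Unbiased Label Correction Overshoots, and Folding the Loss Repairs It

Claude

*Autonomous unpublished manuscript*

## Abstract

The ACT pipeline of Lin et al. trains on machine labels, some of which humans have reviewed, using an unbiased estimate of the fully human loss. We ask whether the trained *model* is unbiased too. For linear classifiers trained with cross-entropy, it is not. The model behaves as if each human label $y$ had been pushed away from the machine label $m$, to $y+\Omega(y-m)$. We prove three results. (1) In a Gaussian model we compute $\Omega$ exactly. It is positive for every ratio of dimension to sample size and every ridge penalty. (2) With nearly orthogonal features, $\Omega$ grows without bound during training. A Bayes-optimal annotator can then produce, in finite time, the opposite of the Bayes classifier. (3) Changing the machine term of the loss on one half-line removes this effect. The resulting **folded loss** is exactly unbiased and bounded below, and with nearly orthogonal features it has $\Omega=0$ at all training times.

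## 1 Introduction

In Annotation with Critical Thinking (ACT) [1], a machine labels every sample, a criticizer scores the labels, and humans review a random subset chosen from these scores. A downstream model is then trained with the inverse-probability-corrected loss of active inference [2].

This correction can do worse than no review. In Table 3 of [1], the loss with the normalization sampling rule reaches 64.70%, 69.27% and 11.54% accuracy on three image datasets. Raw machine labels give 81.55%, 82.86% and 83.68%. Lin et al. attribute the failure to small review probabilities, which weaken their concentration bound. That analysis assumes strong convexity and a fixed bound on the gradient gap, so it leaves a question open: **when the model is large enough to fit individual samples, which labels does the unbiased loss actually teach?**

We show that it teaches labels beyond the human ones, on the side away from the machine. This error is systematic. It persists when review probabilities are bounded below and the number of reviews tends to infinity along with the dimension. For the linear models studied here, the results give three guidelines:

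- Under cross-entropy, long training on the ACT loss can reverse a classifier that was initially correct.
- Switching to a bounded base loss does not remove the bias. Switching to the squared loss does.
- To keep cross-entropy as the target, fold the machine term as in Equation (5).

The paper has two parts. Sections 2 to 4 define and compute the overcorrection, and Section 5 constructs the repair. All proofs are in Appendix A.

## 2 Training on ACT Data: Formulation & Key Metric

**ACT Data.** The samples $(x_i,y_i,m_i,\pi_i)$, $i\le N$, are i.i.d. The human label $y$ and machine label $m$ lie in $\{\pm1\}$. The review probability satisfies $\pi_0\le\pi<1$ for a constant $\pi_0>0$. Given the samples, the review indicators $\delta_i\sim\mathrm{Bernoulli}(\pi_i)$ are independent. A sample is *corrected* if $\delta=1$ and $y\ne m$. We write
$$w=1/\pi,\qquad s=2w-1,\qquad \tilde y=m+\delta w(y-m).$$
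Thus $\tilde y=sy$ on corrected samples and $\tilde y=m$ on all others. Its mean over $\delta$ is $y$.

**ACT Loss.** Let $\ell(\mu)=\log(1+e^{-\mu})$, $\sigma(\mu)=1/(1+e^{-\mu})$ and $v_i=\theta^\top x_i$. The loss in Section 5 of [1] is
$$\mathcal L^{\rm ACT}(\theta)=\frac1N\sum_i\Big[\ell(m_iv_i)+\delta_iw_i\big(\ell(y_iv_i)-\ell(m_iv_i)\big)\Big]. \tag{1}$$
Its $i$th summand equals $\log(2\cosh(v_i/2))-\tilde y_iv_i/2$, so it is convex.

We compare it with ordinary cross-entropy on the human labels, on the machine labels, and on the *replaced* labels $m+\delta(y-m)$. Replacement is the loss that [1] obtains from thresholding without power tuning.

**Metric.** The fitted weights of a linear model are a combination of the training points. We measure how heavily corrected points enter that combination.

**Definition 2.1 (Overcorrection).** *Suppose a method gives coefficient $a=m$ to an uncorrected sample and $a=\Lambda y$ to a corrected one, up to a common positive factor. Its overcorrection is*
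$$\Omega=\tfrac{\pi}{2}(\Lambda-s),\qquad\text{so that}\qquad \mathbb E[a\mid y,m,\pi]=y+\Omega\,(y-m).$$

Machine labels have $\Omega=-1$, and replacement has $\Omega=-(1-\pi)$. The value $\Omega=0$ matches the human labels on average.

## 3 Model Details

In both Gaussian models below, $\xi$ is a scalar feature and $(\xi,y,m,\pi)$ has an arbitrary fixed law. The remaining features $z\sim\mathcal N(0,I_p)$ are independent of it. "With high probability" means with probability tending to one as $N\to\infty$.

**Proportional Model.** Here $x=(\xi,z)$, $\mathbb E\xi^2<\infty$ and $p/N\to\kappa\in(0,\infty)$. Training minimizes the loss plus $\frac\alpha2\|\theta\|^2$, with $\alpha>0$.

**Nearly Orthogonal Features.** The matrix $X$ with rows $x_i^\top$ is arbitrary, subject to
$$\|XX^\top-I\|_{\rm op}\le\rho\le1/4. \tag{2}$$
Training is the gradient flow $\theta'(\tau)=-N\nabla\mathcal L(\theta(\tau))$ from $\theta(0)=0$.

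**Wide Model.** To discuss test accuracy under (2), we take $\xi\in\{\pm1\}$, $\kappa_N=p/N\to\infty$ and $x=(\kappa_N^{3/8}\xi,\,z)/\sqrt p$.

**Running Example.** Let $\xi$ be a uniform sign. Let $y$ be $\xi$ flipped independently with probability $\eta\in(0,1/2)$, and let $m=\xi$. The annotator is then the Bayes classifier, with accuracy $1-\eta$. We allow $\pi$ to depend on $y$, so the criticizer may know exactly which labels are wrong.

## 4 What Does the ACT Loss Teach?

### 4.1 Exploration of Dimension

Let $G$ be an independent standard normal variable. For $c>0$, let $P_c$ be the inverse of $v\mapsto v+\frac c2\tanh\frac v2$.

> **Theorem 4.1 (Overcorrection at Every Dimension Ratio).** In the proportional model, the equations
> $$\kappa R^2=\mathbb E\big[(P_c(RG+\tfrac c2\tilde y)-RG)^2\big],\qquad \alpha c=\kappa-1+\mathbb E\,P_c'(RG+\tfrac c2\tilde y) \tag{3}$$
> have a unique solution $R,c>0$. Put $\Phi(a)=c^{-1}\mathbb E\,P_c(RG+\frac c2a)$, and let $\Omega(\pi)$ be the overcorrection for $\Lambda=\Phi(s)/\Phi(1)$.
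>
> (a) Suppose $A=\mathbb E\big[\xi\,(y+\Omega(\pi)(y-m))\big]\neq0$. With high probability, the ACT weight on $\xi$ has the sign of $A$ and is bounded away from zero. For human training, the same holds with $A=\mathbb E[\xi y]$.
>
> (b) For every $\pi\in(0,1)$, we have $0<\Omega(\pi)\le\kappa/(4\alpha)$.
>
> (c) Let $V=1+\mathbb E[w\mathbf 1\{y\ne m\}]$. If $c_0=(\kappa-1)/\alpha\ge1$, then
> $$\Omega(\pi)\ge\frac{1-\pi}{0.8\sqrt{V/\kappa}+2(1+\log c_0)/c_0}-1.$$

At fixed $\alpha$, the overcorrection vanishes as $\kappa\to0$ and grows at least like $\sqrt\kappa$ as $\kappa\to\infty$.

**Insight 1: The annotator's habits are learned with the sign reversed.** Take $\pi$ constant, and suppose the annotator uses a feature that humans ignore, so that $\mathbb E[\xi m]>0=\mathbb E[\xi y]$. Then $A=-\Omega\,\mathbb E[\xi m]<0$. The feature receives a negative weight for every $\kappa$ and $\alpha$.

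**Insight 2: A Bayes-optimal annotator can give a model worse than chance.** In the running example with constant $\pi$, we have $A=1-2\eta-2\eta\Omega$. Accuracy therefore crosses $1/2$ at $\Omega=(1-2\eta)/(2\eta)$.

Take $\eta=\pi=0.1$, which is the "ideal budget" of [1]. The crossing is at $\Omega=4$. For $\kappa=50$ and $\alpha=0.01$, part (c) gives $\Omega>4.4$.

### 4.2 Exploration of Training Time

A sample orthogonal to all the others, with unit norm, is fitted on its own. We call it *isolated*. The margin $yv$ of an isolated corrected sample is $r_w(\tau)$, where
$$r_w'=w-\sigma(r_w),\qquad r_w(0)=0.$$
The margin $mv$ of an isolated uncorrected sample is $r=r_1$, which satisfies $r+e^r-1=\tau$. The first margin grows linearly and the second logarithmically.

> **Theorem 4.2 (Overcorrection Along the Training Path).**
>
> (a) For $w>1$, the ratio $\Lambda_w(\tau)=r_w(\tau)/r(\tau)$ increases strictly from $s$ to $\infty$. Its overcorrection increases strictly from $0$ to $\infty$.
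>
> (b) Assume (2). Let $a_i=\Lambda_{w_i}(\tau)y_i$ on corrected samples and $a_i=m_i$ otherwise. For all $\tau>0$, the ACT flow satisfies
> $$\big\|\theta(\tau)-r(\tau)X^\top a\big\|\le5\rho\,r(\tau)\|a\|. \tag{4}$$
> Ordinary cross-entropy on any labels in $\{\pm1\}$ satisfies (4) with $a$ equal to those labels.

Since $\|X^\top a\|\ge\sqrt{1-\rho}\,\|a\|$, this is a relative error of order $\rho$, uniformly in time.

> **Corollary 4.3 (Complete Reversal in Finite Time).** Consider the running example in the wide model. There is a time $\tau^\dagger\in(0,\infty)$ such that, for every $\varepsilon>0$, the test accuracy of the ACT flow converges in probability
>
> - to $1-\eta$, uniformly over $0<\tau\le\tau^\dagger-\varepsilon$;
> - to $\eta$, uniformly over $\tau\ge\tau^\dagger+\varepsilon$.
>
> Training on human, machine or replaced labels gives $1-\eta$, uniformly over $\tau>0$. Moreover, $\tau^\dagger<\tau$ whenever $\bar\eta\,\tau\ge r(\tau)$, where $\bar\eta=\mathbb E[(1-\pi)\mathbf 1\{y\ne m\}]$.

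**Insight 3: Reversal occurs at ordinary confidence levels.** Let $\eta=\pi=0.1$, so that $\bar\eta=0.09$. At $r=\log39$ we have $\tau/r>11.3>1/\bar\eta$. Limiting accuracy has therefore dropped from 90% to 10% before an isolated uncorrected sample is fitted with confidence $\sigma(r)=97.5\%$.

### 4.3 Exploration of Base Losses

For a general $\ell$ in (1), put $g=-\ell'$. The isolated margins then solve $r_w'=w\,g(r_w)+(w-1)\,g(-r_w)$, and again $\Lambda=r_w/r_1$.

> **Proposition 4.4 (Only Quadratic Base Losses Are Exact).** Let $g$ be Lipschitz with $g(0)>0$. Then $\Omega=0$ for all $\pi\in(0,1)$ and $\tau>0$ if and only if $\ell$ is a polynomial of degree at most two.

**Insight 4: Unboundedness is neither necessary nor sufficient for the bias.** The linear loss is unbounded below and exact, while no bounded loss is exact. For the squared loss, the flow is linear in $\tilde y$. Its mean over the reviews therefore equals the human flow for any features.

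## 5 Back to Human: Removing Overcorrection with a Folded Loss

**Problem: Two Requirements on One Loss.** Small models need an unbiased loss, so that they aim at the human risk minimizer. Wide models need a corrected sample to follow the margin $s\,r(\tau)$. By Proposition 4.4, the form (1) cannot provide both for cross-entropy.

**Solution: Use the Other Half-Line.** Equation (1) stays unbiased if $\ell(mv)$ is replaced in both places by any function $\psi(mv)$. An isolated uncorrected sample visits only $mv\ge0$, and an isolated corrected sample visits only $mv\le0$. The two halves of $\psi$ can therefore be designed separately. We set
$$\psi_w(\mu)=\begin{cases}\ell(\mu),&\mu\ge0,\\[4pt] 4w\log2+\dfrac{w\,\ell(-\mu)-s^2\,\ell(-\mu/s)}{w-1},&\mu<0,\end{cases} \tag{5}$$
and define
$$\mathcal L^{\rm fold}(\theta)=\frac1N\sum_i\Big[\psi_{w_i}(m_iv_i)+\delta_iw_i\big(\ell(y_iv_i)-\psi_{w_i}(m_iv_i)\big)\Big].$$
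This loss needs no additional reviews and has no tuning parameter.

> **Proposition 5.1 (Statistical Properties of the Folded Loss).**
>
> (a) For every $\theta$, the mean of $\mathcal L^{\rm fold}(\theta)$ over the reviews is the fully human loss.
>
> (b) The $i$th summand is at least $-4w_i(w_i-1)\log2$.
>
> (c) For every $\theta$,
> $$\mathbb E\big(\mathcal L^{\rm fold}(\theta)-\mathcal L^{\rm ACT}(\theta)\big)^2\le\frac{\mathbb E[\pi\,(\theta^\top x)^4]}{4N}.$$

The bound in (c) shrinks with the review probabilities, whereas the variance of the ACT loss contains the factor $1/\pi-1$ [1, Proposition 5.1]. At small budgets, folding leaves the classical variance almost unchanged.

**Important Factor: Nonconvexity.** The function $\psi_w$ is not convex, and this cannot be avoided. Suppose $w\ell(yv)-(w-1)\psi(mv)$ is bounded below for both values of $y$. Since $\min_y\ell(yv)\le\log2$, the function $\psi$ is bounded above. If it is also convex, it is constant, and the machine labels go unused. The next theorem controls the whole training path despite the nonconvexity.

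> **Theorem 5.2 (The Folded Loss Follows Human Training at All Times).**
>
> (a) Under (2), the folded flow satisfies (4) with $a=\tilde y$ for all $\tau>0$. These coefficients have $\Lambda=s$ and $\Omega=0$.
>
> (b) In the wide model, take any law of $(\xi,y,m,\pi)$ with $\mathbb E[\xi y]\ne0$. For a fresh test point $x$,
> $$\sup_{\tau>0}\ \mathbb P_x\big(\operatorname{sign}x^\top\theta^{\rm fold}(\tau)\ne\operatorname{sign}x^\top\theta^{\rm human}(\tau)\big)\to0\quad\text{in probability}.$$
>
> (c) Up to an additive constant, $\psi_w$ is the only function with Lipschitz derivative that gives isolated unreviewed samples the margin $r(\tau)$ and has $\Omega=0$ at all times.

Neither kind of loss in [1] has property (b). The ACT loss fails by Corollary 4.3. Replacement fails, by Lemma A.2, when $\mathbb E[\xi y]>0$, $m=-\xi$ and $\mathbb E\pi<1/2$.

## 6 Related Works

**Debiased Losses.** Equation (1) is an augmented inverse-probability estimator, and the freedom to choose its augmentation is classical [3]. Active inference [2] and its robust version [4] analyze it in fixed dimension, where it is consistent. Kolossov et al. [5] show that unbiased reweighting can be suboptimal for data selection. Our results give the sign and size of a bias caused by the correction term.

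**Negative Risks.** Unbiased risks in weak supervision are known to become negative and overfit [6, 7]. Chou et al. [8] connect the overfitting to gradient variance. The remedies in these papers give up exact unbiasedness, which the folded loss keeps.

**Weights in Overparameterized Models.** The effect of positive importance weights fades during cross-entropy training [9]. It can be restored with polynomial tails [10] or rescaled logits [11, 12]. Logit rescaling is the closest precursor of (5): on its correct side, a corrected sample receives the tempered loss $s^2\ell(\mu/s)$ plus a constant. Tempering alone changes the population objective. What is new here is placing it inside an exactly unbiased loss and proving a guarantee for the entire path.

**Proof Techniques.** Equations like (3) are familiar from high-dimensional logistic regression [13, 14], and we derive them with the convex Gaussian min–max theorem [15]. Near-orthogonality is a standard tool for studying the limiting direction of gradient descent [16, 17].

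## 7 Conclusion

The ACT loss is unbiased, but the linear models it trains move past the human labels, sometimes far enough to reverse every prediction. Folding the machine term keeps the loss unbiased and removes this drift for nearly orthogonal features.

The results cover linear models on fixed features with binary labels, and hence also one-versus-rest heads. They do not cover softmax heads or feature learning. We have not shown that the folded loss has zero overcorrection at a fixed ratio $\kappa$. We ran no experiments, so how much of the accuracy loss in [1] comes from this mechanism remains open.

## Appendix A: Theoretical Proofs

Write $\langle a,b\rangle_N=N^{-1}\sum_ia_ib_i$, with norm $\|\cdot\|_N$. Let $Z$ be the $N\times p$ matrix with rows $z_i^\top$. We use two published results.

**Singular values [18].** With probability at least $1-2e^{-t^2/2}$, all $\min(N,p)$ singular values of $Z$ lie within $\sqrt{\min(N,p)}+t$ of $\sqrt{\max(N,p)}$.

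**Convex Gaussian min–max theorem [15].** Let $f\in\mathbb R^N$ and $u\in\mathbb R^p$ range over compact convex sets, and let $\Psi(f,u)$ be continuous and convex–concave. For independent standard Gaussian vectors $g\in\mathbb R^N$ and $\bar g\in\mathbb R^p$, set
$$\mathrm{PO}=\min_f\max_u\ f^\top Zu+\Psi,\qquad \mathrm{AO}=\min_f\max_u\ \|f\|\,\bar g^\top u+\|u\|\,g^\top f+\Psi.$$
Then $\mathbb P(|\mathrm{PO}-j|>\varepsilon)\le2\,\mathbb P(|\mathrm{AO}-j|\ge\varepsilon)$ for all real $j$ and $\varepsilon>0$.

### A.1 Proof of Theorem 4.1 – Overcorrection at Every Dimension Ratio

**Step 1: Reduction to the fit without $\xi$.** Let $\Gamma(b)$ be the penalized objective minimized over the weights on $z$, with the weight on $\xi$ fixed at $b$. Let $\hat v_i$ be the fitted logits at $b=0$, and put $\hat f_i=\frac12(\tilde y_i-\tanh\frac{\hat v_i}2)$. Then $\Gamma'(0)=-\langle\xi,\hat f\rangle_N$.

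Since $\Gamma''$ is a Schur complement of the Hessian, $\alpha\le\Gamma''\le\alpha+\|\xi\|_N^2/4$. The optimal $b$ therefore has the sign of $\langle\xi,\hat f\rangle_N$, and
$$|b|\ge\frac{|\langle\xi,\hat f\rangle_N|}{\alpha+\|\xi\|_N^2/4}.$$
It remains to find the limit of $\langle\xi,\hat f\rangle_N$.

On the interval $I_{\tilde y}=[\frac{\tilde y-1}2,\frac{\tilde y+1}2]$, define $h_{\tilde y}(f)=q\log q+(1-q)\log(1-q)$ with $q=\frac{1+\tilde y}2-f$. This function is 4-strongly convex. By Fenchel duality, $\hat f$ is the minimizer at $t=0$ in
$$J_N(t)=\min_{f_i\in I_{\tilde y_i}}\ \frac1N\sum_i\big[h_{\tilde y_i}(f_i)+t\xi_if_i\big]+\frac{\|Z^\top f\|^2}{2\alpha N^2}.$$

**Step 2: The limiting problem.** Over functions $f(\xi,\tilde y,G)\in I_{\tilde y}$, with the $L^2$ norm, let
$$J(t)=\min_f\ \mathbb E[h_{\tilde y}(f)+t\xi f]+\frac1{2\alpha}\big(\sqrt\kappa\,\|f\|+\mathbb E[Gf]\big)_+^2.$$
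Strong convexity gives a unique minimizer $f_t$. It is nonzero: either $0\notin I_{\tilde y}$ with positive probability, or $0$ is always an endpoint, where $h$ has infinite slope.

Put $R_t=(\sqrt\kappa\|f_t\|+\mathbb E[Gf_t])_+/\alpha$ and $c_t=R_t\sqrt\kappa/\|f_t\|$. The last term of the objective has gradient $R_tG+c_tf_t$ at $f_t$. Optimality is therefore equivalent to
$$f_t\ \text{ minimizes }\ \varphi\mapsto h_{\tilde y}(\varphi)+(t\xi+R_tG+c_tf_t)\,\varphi\ \text{ on } I_{\tilde y},\quad\text{almost surely}. \tag{6}$$

**Step 3: Convergence.** The last term of $J_N$ equals $\max_u[f^\top Zu/N-\alpha\|u\|^2/2]$. Since $|f_i|\le1/\pi_0$, restricting $u$ to a large fixed ball changes neither PO nor AO, with high probability. Apply the min–max theorem conditionally on $(\xi_i,\tilde y_i)_{i\le N}$. In AO, the last term becomes the convex function
$$\frac1{2\alpha}\Big(\frac{\|\bar g\|}{\sqrt N}\|f\|_N+\langle g,f\rangle_N\Big)_+^2.$$

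Set $f_i^\circ=f_t(\xi_i,\tilde y_i,g_i)$. By the law of large numbers, the AO objective at $f^\circ$ tends to $J(t)$. The gradient of the displayed term at $f^\circ$, for $\langle\cdot,\cdot\rangle_N$, is
$$(R_t+o_P(1))\,g+(c_t+o_P(1))\,f^\circ.$$
The feasible set is bounded in $\|\cdot\|_N$, so convexity and (6) show that $f^\circ$ is optimal up to $o_P(1)$. Hence $J_N(t)\to J(t)$ in probability.

Testing with $\hat f$, and using strong convexity, gives
$$J_N(t)\le J_N(0)+t\langle\xi,\hat f\rangle_N,\qquad J(t)\ge J(0)+t\,\mathbb E[\xi f_0]-t^2\,\mathbb E\xi^2/8.$$
Taking small $t$ of both signs shows that $\langle\xi,\hat f\rangle_N\to\mathbb E[\xi f_0]$ in probability.

**Step 4: Identification.** Write $R,c$ for the values of $R_t,c_t$ at $t=0$. Condition (6) says that $f_0=\frac12(\tilde y-\tanh\frac v2)$ with $v=RG+cf_0$. If $R=0$, then $c=0$ and $f_0=\tilde y/2$. This is independent of $G$, so the definition of $R$ gives $R>0$, a contradiction. Thus $R,c>0$ and
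$$f_0=\big(P_c(RG+\tfrac c2\tilde y)-RG\big)/c. \tag{7}$$

The definition of $c$ is now the first equation of (3). Gaussian integration by parts gives $\mathbb E[Gf_0]=R(\mathbb EP_c'-1)/c$, which turns the definition of $R$ into the second. Conversely, any positive solution of (3) defines through (7) a function satisfying (6). That function must be $f_0$, and it determines $R$ and $c$. This proves uniqueness.

The function $\Phi$ is odd and strictly increasing. By (7) and Definition 2.1,
$$\mathbb E[\xi f_0]=\mathbb E[\xi\,\Phi(\tilde y)]=\Phi(1)\,A.$$
With Step 1 this proves (a). The human case is the same argument with $\tilde y=y$.

**Step 5: Bounds.** We have $P_c'=(1+\frac c4\operatorname{sech}^2\frac{P_c}2)^{-1}$. So $1-P_c'$ is even and decreases strictly to zero on $[0,\infty)$. It is therefore a positive mixture of indicators of symmetric intervals.

The probability that $RG+t$ lies in such an interval decreases strictly in $t\ge0$. Hence $\Phi'(a)=\frac12\mathbb EP_c'(RG+\frac c2a)$ increases strictly on $[0,\infty)$. Since $\Phi(0)=0$, we get $\Phi(s)>s\Phi(1)$, that is, $\Omega>0$.

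The bounds $(1+c/4)^{-1}\le P_c'\le1$ give $\Lambda\le s(1+c/4)$. As $\pi s\le2$, this gives $\Omega\le c/4$. The second equation of (3) gives $\kappa-1\le\alpha c\le\kappa$, and (b) follows.

For (c), the right side of (7) lies in $I_{\tilde y}$ for every real $\tilde y$, so $\Phi(s)\ge w-1$. At $\tilde y=1$ it equals both $\sigma(-v)$ and $(v-RG)/c$. It is at most $1/c$ when $v\ge\log c$, and at most $(\log c+R(-G)_+)/c$ otherwise. Since $c\ge(\kappa-1)/\alpha\ge1$ and $\mathbb E(-G)_+<0.4$,
$$\Phi(1)\le\frac{1+\log c}{c}+0.4\,\frac Rc.$$
The first term decreases in $c\ge1$. For the second, $R/c=\|f_0\|/\sqrt\kappa\le\sqrt{V/\kappa}$, because $|f_0|\le w$ on corrected samples and $|f_0|\le1$ elsewhere. Substituting into $\Omega\ge\frac{1-\pi}{2\Phi(1)}-1$ proves (c). ∎

### A.2 Two Lemmas for Nearly Orthogonal Features

Let $F_i$ be minus the derivative of the $i$th summand of the loss, which we call its *force*. The flow is $\theta'=X^\top F(v)$ with $v=X\theta$. The isolated logits solve $\bar v'=F(\bar v)$ with $\bar v(0)=0$. All forces used here are Lipschitz, so both flows exist for all time.

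**Lemma A.1.** *Assume (2). Put $K=XX^\top$, $\rho'=\rho/\sqrt{1-\rho}$ and $\Delta=\theta-X^\top K^{-1}\bar v$. Then $X\Delta=v-\bar v$, and*
$$\|\theta-X^\top\bar v\|\le\|\Delta\|+\rho'\|\bar v\|,\qquad \tfrac12(\|\Delta\|^2)'\le\langle v-\bar v,F(v)-F(\bar v)\rangle+\rho'\|\Delta\|\|\bar v'\|.$$

*Proof.* The singular values of $E=X^\top(I-K^{-1})$ are $|\lambda-1|/\sqrt\lambda$, for the eigenvalues $\lambda$ of $K$. Hence $\|E\|_{\rm op}\le\rho'$. The claims follow from $\theta-X^\top\bar v=\Delta-E\bar v$ and $\Delta'=X^\top(F(v)-F(\bar v))+E\bar v'$. ∎

**Lemma A.2.** *In the wide model, (2) holds with high probability for some $\rho=O(\kappa_N^{-1/4})$. Fix $\gamma>0$. On this event, suppose that $\theta$ satisfies (4) and that $\pm\langle\xi,a\rangle_N\ge\gamma\|a\|_N>0$. Then $\theta$ predicts $\pm\xi$ on a test point with probability $1-o(1)$, uniformly over all such $\theta$, $a$ and $\tau$.*

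*Proof.* The first feature contributes operator norm $\kappa_N^{3/4}N/p=\kappa_N^{-1/4}$ to $K$. The singular value bound gives $\|ZZ^\top/p-I\|_{\rm op}=O(\kappa_N^{-1/2})$ with high probability. This proves the first claim.

By (4), $\|\theta\|\le3r\|a\|$, and the first coordinate satisfies
$$\frac{\theta_1}{r\|a\|}=\kappa_N^{-1/8}\frac{\langle\xi,a\rangle_N}{\|a\|_N}+O(\kappa_N^{-1/4}).$$
The test logit, multiplied by $\sqrt p$, is $\kappa_N^{3/8}\theta_1\xi$ plus a centered Gaussian with standard deviation at most $\|\theta\|$. The first term has the sign of $\pm\xi$ and magnitude at least $\kappa_N^{1/4}(\gamma-o(1))\|\theta\|/3$. ∎

### A.3 Proof of Theorem 4.2 – Overcorrection Along the Training Path

(a) Comparing the two differential equations gives $r_w>r>0$ for $\tau>0$. Since $r_w''=-\sigma'(r_w)\,r_w'$,
$$\big(\log(r_w'/r')\big)'=\sigma'(r)-\sigma'(r_w)>0.$$
So $r_w'/r'$ increases strictly from its initial value $2w-1=s$. The ratio $r_w/r$ is its average over $[0,\tau]$ with weight $r'$, and so also increases strictly from $s$. It diverges because $r_w\ge(w-1)\tau$ and $r\le\log(1+\tau)$.

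(b) Here $\bar v=ra$. The summands are convex, so $\langle v-\bar v,F(v)-F(\bar v)\rangle\le0$. Lemma A.1 then gives $\|\Delta(\tau)\|\le\rho'\int_0^\tau\|\bar v'\|$.

Let $d_i=w_i-1$ on corrected samples and $d_i=0$ otherwise. Then $|\bar v_i'|\le d_i+r'$ and $|\bar v_i|\ge\max(d_i\tau,r)$. Hence
$$\int_0^\tau\|\bar v'\|\le\tau\|d\|+r\sqrt N\le2\|\bar v\|.$$
The total error is at most $3\rho'\|\bar v\|\le5\rho\|\bar v\|$. Ordinary cross-entropy is the case $d=0$. ∎

### A.4 Proof of Corollary 4.3 – Complete Reversal in Finite Time

For human, machine and replaced labels, $\|a\|_N=1$ and $\langle\xi,a\rangle_N$ has a limit of at least $1-2\eta$. Lemma A.2 gives the claim for these three methods.

For ACT, let $q_N$ be the fraction of corrected samples, and let $M_N(\tau)=N^{-1}\sum_{i\text{ corrected}}\Lambda_{w_i}(\tau)$. Then
$$\langle\xi,a\rangle_N=1-q_N-M_N(\tau),\qquad \|a\|_N\le\frac{\tau}{\pi_0r},\qquad M_N(\tau)\ge(\bar\eta-o_P(1))\frac\tau r.$$
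Here we used $(w-1)\tau\le r_w\le w\tau$, and the $o_P(1)$ term does not depend on $\tau$.

By the law of large numbers and Theorem 4.2(a), $\langle\xi,a\rangle_N$ converges pointwise to a continuous, strictly decreasing function $A(\tau)$. It satisfies $A(0+)=\mathbb E[\xi\tilde y]=1-2\eta>0$ and $A(\tau)<1-\bar\eta\tau/r$. So it has a unique zero $\tau^\dagger$, which obeys the stated bound.

For $\tau\le\tau^\dagger-\varepsilon$, monotonicity gives $\langle\xi,a\rangle_N\ge A(\tau^\dagger-\varepsilon)-o_P(1)$, and $\|a\|_N$ is bounded.

For some $\gamma>0$, with high probability, $1-q_N\le(1-\gamma)M_N(\tau^\dagger+\varepsilon)$. Hence, with high probability, for all $\tau\ge\tau^\dagger+\varepsilon$,
$$\langle\xi,a\rangle_N\le-\gamma M_N(\tau)\le-\tfrac12\gamma\bar\eta\pi_0\|a\|_N.$$
Lemma A.2 gives the predictions $\xi$ and $-\xi$ in the two ranges. Their accuracies are $1-\eta$ and $\eta$. ∎

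### A.5 Proof of Proposition 4.4 – Only Quadratic Base Losses Are Exact

Let $g_e$ and $g_o$ be the even and odd parts of $g$, so that $r_w'=s\,g_e(r_w)+g_o(r_w)$. If $g$ is affine, then $s\,r_1$ solves this equation, and $\Omega=0$.

Conversely, suppose $r_w=s\,r_1$ for all $s>1$. Since $g(0)>0$, the range of $r_1$ contains an interval $(0,u_0)$. For $u$ in this interval, $s\,g_e(su)+g_o(su)=s\,g(u)$. Fix $\mu>0$ and take $s=\mu/u$. Then
$$g_e(\mu)+u\,\frac{g_o(\mu)}{\mu}=g(u)\qquad\text{for }0<u<\min(u_0,\mu).$$
The left side is affine in $u$, and the right side does not depend on $\mu$. So $g_e(\mu)$ and $g_o(\mu)/\mu$ are both constant in $\mu>0$, and $g$ is affine. ∎

### A.6 Proof of Proposition 5.1 – Statistical Properties of the Folded Loss

Part (a) follows from $\mathbb E[\delta w\mid x,y,m,\pi]=1$.

Since $s^2-w=(4w-1)(w-1)$, both branches of (5) equal $\log2$ at zero. For $\mu<0$,
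$$-\psi_w'(\mu)=\frac{s\,\sigma(\mu/s)-w\,\sigma(\mu)}{w-1}\ \ge\ \sigma(\mu/s)>0, \tag{8}$$
where we used $\sigma(\mu)\le\sigma(\mu/s)$ and $s-w=w-1$. The middle expression tends to $1/2$ as $\mu\uparrow0$, so $\psi_w'$ is continuous and Lipschitz. Thus $\psi_w$ decreases from $4w\log2$ to $0$. Each summand equals $\delta w\,\ell(yv)+(1-\delta w)\,\psi_w(mv)$, which proves (b).

For $\mu<0$, put $u=|\mu|/2$ and $k(s)=s\tanh(u/s)$. Rearranging the identity in (8) gives
$$|\psi_w'(\mu)-\ell'(\mu)|=\frac{k(s)-k(1)}{s-1}.$$
For $s\ge1$ we have $0\le k\le u$ and $0\le k'\le u$. The right side is therefore at most
$$u\min\Big(1,\frac1{s-1}\Big)\le\frac{3u}{s+1}\le\pi|\mu|.$$
Hence $|\psi_w(\mu)-\ell(\mu)|\le\pi\mu^2/2$ for all $\mu$.

The difference of the two losses is the average of the independent centered terms $(1-\delta_iw_i)(\psi_{w_i}-\ell)(m_iv_i)$. The factor $1-\delta w$ has conditional variance $w-1\le1/\pi$, which proves (c). ∎

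### A.7 Proof of Theorem 5.2 – The Folded Loss Follows Human Training at All Times

(a) Let $\mu=yv$ for reviewed samples and $\mu=mv$ for unreviewed ones. By (8), the forces in this variable are as follows.

| Sample | $\mu\ge0$ | $\mu<0$ |
|---|---|---|
| Corrected | $s\,\sigma(-\mu/s)$ | $w-\sigma(\mu)$ |
| Reviewed, $y=m$ | $\sigma(-\mu)$ | $w-s\,\sigma(\mu/s)$ |
| Unreviewed | $\sigma(-\mu)$ | at least $\sigma(\mu/s)$ |

The isolated margins are $sr$, $r$ and $r$, respectively, so $\bar v=r\tilde y$. We claim that for every $i$ and every real $v_i$,
$$(v_i-\bar v_i)\big(F_i(v_i)-F_i(\bar v_i)\big)\le\frac{r'}{2r}(v_i-\bar v_i)^2. \tag{9}$$

The forces in the first two rows are continuous and decreasing, so the left side is nonpositive there. An unreviewed sample has reference margin $r$ and reference force $r'=\sigma(-r)$. There are three cases.

- If $\mu\ge0$, the force is decreasing between $\mu$ and $r$, so the left side is nonpositive.
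- If $-sr\le\mu<0$, the force is at least $\sigma(\mu/s)\ge r'$, so the left side is again nonpositive.
- If $\mu<-sr$, the force is positive, so the left side is at most $(r-\mu)r'$. Since $r-\mu\ge2r$, inequality (9) follows.

Now $\|v-\bar v\|^2=\|X\Delta\|^2\le\frac54\|\Delta\|^2$. Lemma A.1 and (9) give, for almost every $\tau$,
$$\|\Delta\|'\le\frac58\,\frac{r'}r\,\|\Delta\|+\rho'\|\tilde y\|\,r'.$$
Multiply by $r^{-5/8}$ and integrate. The boundary term at zero vanishes, because $\Delta=O(\tau)$ and $r\sim\tau/2$. We obtain $\|\Delta\|\le\frac83\rho'r\|\tilde y\|$. By Lemma A.1, the total error is at most
$$\tfrac{11}3\,\rho'\,r\|\tilde y\|\le5\rho\,r\|\tilde y\|.$$

(b) Both $\langle\xi,\tilde y\rangle_N$ and $\langle\xi,y\rangle_N$ converge to $\mathbb E[\xi y]\ne0$. Both coefficient vectors have bounded entries and do not depend on $\tau$. By part (a), Theorem 4.2(b) and Lemma A.2, both flows predict $\operatorname{sign}(\mathbb E[\xi y])\,\xi$ with probability $1-o(1)$, uniformly in $\tau$.

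(c) The range of $r$ is $[0,\infty)$, so requiring the unreviewed margin to be $r$ forces $\psi'=\ell'$ there. The condition $\Omega=0$ says that the corrected margin is $sr$. This forces
$$w\,\sigma(-\mu)-(w-1)\,\psi'(-\mu)=s\,\sigma(-\mu/s)\qquad\text{for all }\mu\ge0,$$
which is the identity in (8). Hence $\psi'=\psi_w'$ everywhere. ∎
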